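# The Time-Invariant Gaussian Sequential Rate-Distortion Function Beyond the First Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stavrou, Tanaka and Tatikonda proved that the finite-time sequential rate-distortion (SRD) function of a vector Gauss-Markov source with nonsingular noise converges to its infinite-horizon counterpart. We extend this to every system matrix and noise covariance, and determine the optimal total information over a horizon $n$ up to a bounded error. The expansion contains a term $\kappa\log n$, where $\kappa$ is explicit in the Jordan blocks that the noise does not reach. We also characterize the extra information needed when the horizon is unknown. For controllable sources, including all sources with nonsingular noise, we expand the finite-time SRD function with remainder $O(n^{-2})$ and show that this order is sharp.

**Index Terms**—Sequential rate-distortion function, Gauss-Markov process, finite horizon, singular noise, semidefinite programming.

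## I. Introduction

The SRD function of Gorbunov and Pinsker [2] and Tatikonda *et al.* [3] is the least mutual information per letter with which a causal reconstruction can meet a distortion constraint. It bounds the rate of zero-delay source codes from below [3], [4].

For time-invariant Gauss-Markov sources, Stavrou, Tanaka and Tatikonda [1, Theorem 1] showed that the limit over the horizon commutes with the infimum over reconstructions. This is a first-order statement, and its proof inverts the noise covariance. In this note we remove that restriction, compute the next terms, and find the order at which the interchange fails.

### A. Related Literature

Tanaka *et al.* [5] and Tanaka [6] gave semidefinite representations of the finite-time and stationary problems. The proof in [1] bounds the finite-time problem from below by a stationary problem perturbed at order $1/n$. Stavrou *et al.* [7] gave stationary representations when the system matrix or the noise matrix has full rank. Miao *et al.* [8] studied a discounted analogue that allows singular noise. Further work treats analytical bounds [9], partial observation and side information [10], [11], and static finite-alphabet systems [12]. We are not aware of earlier results on the higher-order terms for general vector sources.

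Several of our tools come from other fields. The log-determinant of a Gramian measures the cost of unknown parameters in universal coding [13] and in trending time series [14]. Quadratic expressions in Jordan block sizes also occur in slow entropy [15]. Our achievability proof uses Friedland's two-stage filter [16]. Rotated stage costs and the comparison of trajectories near a steady state are standard in turnpike theory [17], [18]. A two-term expansion of the value of a linear-quadratic control problem appears in [19].

### B. Contributions

Our first contribution is a two-term expansion that holds for every source and distortion level. It contains [1, Theorem 1]. The second is a necessary and sufficient summability condition on the information used by a single infinite-horizon policy. The third is the existence of the constant term for controllable sources, with the sharp rate of convergence.

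Section II states the problem and Section III collects known facts. Section IV gives the results and Section V concludes. The theorems are proved in the appendices.

**Notation:** Logarithms are natural, and $\mathbf x^n=(\mathbf x_0,\dots,\mathbf x_n)$. For symmetric matrices, $\preceq$ is the semidefinite order and $\langle X,Y\rangle=\operatorname{tr}XY$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\oplus$ is the block-diagonal sum. An empty matrix has determinant $1$ and trace $0$. The letter $C$ denotes a positive constant that depends only on the source and on $D$, and may change between lines. We write $X_n\asymp Y_n$ if $C^{-1}Y_n\preceq X_n\preceq CY_n$ for all $n$.

## II. Problem Formulation

### A. Finite-time Gaussian SRD function

Consider the $\mathbb R^p$-valued source
$$\mathbf x_{t+1}=A\mathbf x_t+\mathbf w_t,\tag{1}$$
where $\mathbf x_0\sim\mathcal N(0,\Sigma_{\mathbf x_0})$ with $\Sigma_{\mathbf x_0}\succ0$, and the $\mathbf w_t\sim\mathcal N(0,\Sigma_{\mathbf w})$ are i.i.d. and independent of $\mathbf x_0$. The matrices $A$ and $\Sigma_{\mathbf w}\succeq0$ are arbitrary.

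Fix $D>0$. A *policy* of horizon $N\le\infty$ is a sequence of kernels $\mathbf P(dy_t|y^{t-1},x^t)$ such that
$$\mathbb E\|\mathbf x_t-\mathbf y_t\|^2\le D\quad\text{for all }t\le N.\tag{2}$$
Write $I_n=I(\mathbf x^n;\mathbf y^n)$. Taking the infimum over policies of horizon $n$, define
$$J_n=\inf I_n,\qquad R^{\rm SRD}_{0,n}(D)=\frac{J_n}{n+1}.\tag{3}$$

### B. Asymptotic limits

The two asymptotic quantities of [1] are
$$R^{\rm SRD}(D)=\lim_{n\to\infty}R^{\rm SRD}_{0,n}(D),\qquad \widehat R^{\rm SRD}(D)=\inf\lim_{n\to\infty}\frac{I_n}{n+1}.\tag{4}$$
The last infimum is over infinite-horizon policies for which the limit exists.

### C. Decomposition of the source

After an orthogonal change of coordinates, $\mathbf x_t=(\mathbf c_t,\mathbf u_t)\in\mathbb R^r\times\mathbb R^{p-r}$ and
$$A=\begin{bmatrix}A_c&A_{12}\\0&A_u\end{bmatrix},\qquad\Sigma_{\mathbf w}=W\oplus0,\tag{5}$$
with $(A_c,W^{1/2})$ controllable. We call the source *controllable* if $r=p$.

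Fix a real matrix $T$ with $\|T\|\le1$ and $TA_uT^{-1}=F_0\oplus F$, where the eigenvalues of $F_0$ have modulus less than one and those of $F$ have modulus at least one. Let $d$ be the size of $F$. Thus $d=0$ exactly when $(A,\Sigma_{\mathbf w}^{1/2})$ is stabilizable.

Let $m_1,m_2,\dots$ be the sizes of the complex Jordan blocks of $F$ with eigenvalue of modulus one. Put
$$d_1=\sum_jm_j,\qquad\alpha=\frac12\sum_jm_j(m_j-1),\qquad D_{\max}=\sum_{k\ge0}\operatorname{tr}\big(A^k\Sigma_{\mathbf w}(A^k)^{\mathsf T}\big).\tag{6}$$
By controllability of $(A_c,W^{1/2})$, the quantity $D_{\max}$ is finite exactly when $A_c$ is stable.

## III. Prior Work on the SRD Function

### A. Structural results

The next two lemmas are standard [3], [5]. We state them in a form that allows singular noise.

**Lemma 1.** *For any policy, replace $(\mathbf x,\mathbf y)$ by the jointly Gaussian process with the same first and second moments. Then (2) still holds, $\mathbf w_t$ remains independent of $(\mathbf x^t,\mathbf y^t)$, and no $I_n$ increases.*

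*Proof.* The first two claims follow from equality of the moments. For the third, write $\mathbf x^n$ as an injective linear image of a standard Gaussian vector $\mathbf g$. The entropy $h(\mathbf g|\mathbf y^n)$ is at most that of a Gaussian vector with the error covariance of the best affine estimate of $\mathbf g$. Equality holds in the jointly Gaussian case. ∎

Let $\mathcal M(P)=A_cPA_c^{\mathsf T}+W$. Controllability gives $\mathcal M(P)\succ0$ for $P\succ0$. A *schedule* is a sequence with $0\prec P_t\preceq M_t$, where $M_0=\operatorname{Cov}(\mathbf c_0|\mathbf u_0)$ and $M_{t+1}=\mathcal M(P_t)$. Its stage costs are
$$\iota_t=\tfrac12\log\det M_t-\tfrac12\log\det P_t.\tag{7}$$

**Lemma 2.** *Given a schedule, let*
$$\mathbf p_t=E_t\mathbf c_t+\mathbf v_t,\qquad E_t=(P_t^{-1}-M_t^{-1})^{1/2},\tag{8}$$
*where $\mathbf v$ is standard white Gaussian noise independent of the source. Then $\operatorname{Cov}(\mathbf c_t|\mathbf p^t,\mathbf u_0)=P_t$ and $I(\mathbf c^n;\mathbf p^n|\mathbf u_0)=\sum_{t\le n}\iota_t$.*

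*Proof.* Apply the Kalman filter with $\mathbf u_0$ known. Its posterior covariance is $(M_t^{-1}+E_t^2)^{-1}=P_t$. Its innovation covariance $I+E_tM_tE_t$ has determinant $e^{2\iota_t}$. ∎

### B. Expression of the SRD function

Let $f(P)=\frac12\log\det\mathcal M(P)-\frac12\log\det P$ and
$$R_c=\inf\{f(P):0\prec P\preceq\mathcal M(P),\ \operatorname{tr}P\le D\}.\tag{9}$$
For $\Sigma_{\mathbf w}\succ0$, the results of [1], [5], [6] say that $R^{\rm SRD}(D)=\widehat R^{\rm SRD}(D)=R_c$. Our proofs do not use this fact.

## IV. Main Results

We prove three statements.

- (i) For every source, $J_n$ is linear plus logarithmic in $n$, up to a bounded error.
- (ii) A single policy can stay within a constant of $J_n$ for all $n$ if and only if $d=0$ or $D>D_{\max}$.
- (iii) For controllable sources the bounded error converges at rate $1/n$, and in general no faster.

### A. Expansion for an arbitrary source

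**Theorem 1.** *Let $R_*=R_c+\log|\det F|$. For every $A$, $\Sigma_{\mathbf w}\succeq0$ and $D>0$, we have $R^{\rm SRD}(D)=\widehat R^{\rm SRD}(D)=R_*$. Moreover,*
$$J_n=(n+1)R_*+\kappa\log(n+1)+O(1),\qquad
\kappa=\begin{cases}\frac12\sum_jm_j^2,&D\le D_{\max},\\[2pt]\frac12\sum_jm_j(m_j-1),&D>D_{\max}.\end{cases}\tag{10}$$
*If the columns of $Z\in\mathbb R^{2r\times r}$ are an orthonormal basis of $\ker[A_c\ \ W^{1/2}]$, then*
$$\begin{aligned}R_c=\min_{P,Q\succ0}\ &\tfrac12\log\det(A_cA_c^{\mathsf T}+W)-\tfrac12\log\det Q\\
\text{s.t. }&P\preceq\mathcal M(P),\quad\operatorname{tr}P\le D,\quad ZQZ^{\mathsf T}\preceq P\oplus I_r.\end{aligned}\tag{11}$$

*Proof.* See Appendix A for (11), and Appendix C for the rest. ∎

For example, a random walk with a random constant drift has $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $\Sigma_{\mathbf w}=\operatorname{diag}(1,0)$. Theorem 1 gives $J_n=\frac{n+1}2\log(1+1/D)+\frac12\log n+O(1)$.

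### B. Policies that do not know the horizon

**Theorem 2.**

*(a) If $d=0$ or $D>D_{\max}$, some infinite-horizon policy has $I_n=J_n+O(1)$.*

*(b) Let $d\ge1$ and $D\le D_{\max}$, and let $(g_n)$ be a nondecreasing real sequence. An infinite-horizon policy with*
$$I_n\le(n+1)R_*+\alpha\log(n+1)+g_n+O(1)\tag{12}$$
*exists if and only if*
$$\sum_ne^{-2g_n/d}<\infty.\tag{13}$$

*Proof.* See Appendix C. ∎

**Remark 1.** In case (b) we have $\kappa=\alpha+d_1/2$. Since $\sum1/(n\log n)$ diverges, every infinite-horizon policy satisfies
$$I_n-J_n\ge\frac{d-d_1}2\log n+\frac d2\log\log n$$
for infinitely many $n$. Since $\sum1/(n\log n\,(\log\log n)^2)$ converges, some policy has $I_n-J_n$ at most this right side plus $o(\log\log n)$. So the interchange of limit and infimum fails at order $\log n$ if $F$ has an eigenvalue outside the unit circle, and at order $\log\log n$ otherwise.

### C. The constant term

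**Theorem 3.** *Suppose the source is controllable, as it is when $\Sigma_{\mathbf w}\succ0$. For every $D>0$ there is a real number $b$ such that*
$$R^{\rm SRD}_{0,n}(D)=\widehat R^{\rm SRD}(D)+\frac b{n+1}+O(n^{-2}).\tag{14}$$

*Proof.* See Appendix D. ∎

### D. Counterexamples to stronger statements

*1) The remainder in (14) cannot be $o(n^{-2})$.* Take the stationary source with
$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad\Sigma_{\mathbf w}=\operatorname{diag}(3,1),\quad\Sigma_{\mathbf x_0}=\operatorname{diag}(3,4),\quad D=5.$$
Here $J_n$ is the least cost of a schedule with $\operatorname{tr}P_t\le5$ (see Appendix D). Let $\pi_t,\tau_t$ be the diagonal entries of $P_t$, so that $M_{t+1}=\operatorname{diag}(3,\pi_t+1)$. Hadamard's inequality gives
$$\sum_{t\le n}\iota_t\ge\frac12\log\frac{4\cdot3^{n+1}}\Pi,\qquad\Pi=\pi_n\tau_n\prod_{t<n}\frac{\pi_t\tau_t}{\pi_t+1},$$
with equality for diagonal schedules.

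Let $\chi(s)=s(5-s)/(s+1)$. The factors with indices $t$ and $t+1$ in the product are at most $\chi(\pi_t)$ and $\chi(5-\tau_{t+1})$. These two arguments sum to at least $4$, because $\tau_{t+1}\le\pi_t+1$. The function $\log\chi$ is concave on $(0,5)$, with value $\log2$ and slope $-1/6$ at $s=2$. Hence two consecutive factors have product at most $4$.

For even $n$ it follows that $\Pi\le\frac{25}42^n$. Equality holds for $P_t=\operatorname{diag}(2,3)$, $t<n$, and $P_n=\frac52I$. Therefore
$$J_n=\tfrac{n+1}2\log\tfrac32+\tfrac12\log\tfrac{32}{25}\qquad(n\text{ even}).$$

For odd $n\ge3$, let $\delta=2/(3n)$. Take $P_t=\operatorname{diag}(2-(-1)^t\delta,\ 3+(-1)^t\delta)$ for $t<n$, and $P_n=\frac52I$. This schedule has
$$\Pi=\tfrac{25}4(4-\delta^2)^{(n-1)/2}(2-\delta)\frac{3+\delta}{3-\delta}.$$
Expanding the logarithm gives
$$J_n\le\tfrac{n+1}2\log\tfrac32+\tfrac12\log\tfrac{32}{25}-\tfrac1{36n}+O(n^{-2})\qquad(n\text{ odd}).$$
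The even values determine $b$. Along odd $n$, the remainder in (14) is then of exact order $n^{-2}$.

*2) The $O(1)$ term in (10) need not converge.* Take $A=\begin{bmatrix}0&2\\1/2&0\end{bmatrix}\oplus[2]$, $\Sigma_{\mathbf w}=0$, $\Sigma_{\mathbf x_0}=I_3$ and $D=10$. The first two coordinates have variances $(1,1)$ at even times and $(4,\frac14)$ at odd times.

For $n\ge2$, classical reverse water-filling applied to $\mathbf x_n$ gives $J_n\ge n\log2-\frac12\log\theta_n$. Here $\theta_n=8$ for even $n$ and $\theta_n=23/4$ for odd $n$. Equality is attained by describing only the third coordinate, at time $0$, with error variance $4^{-n}\theta_n$.

## V. Conclusions

The two asymptotic SRD functions agree for every source (1). Beyond the first order, the unbounded corrections come from the modes that the noise does not reach and that do not decay. These modes also decide whether knowing the horizon saves an unbounded amount of information. For controllable sources the total information has a convergent constant term. We have not found a closed form for that constant.

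## Appendix A: The Stationary Problem

If $r=0$, then $R_c=D_{\max}=0$. In that case set $\lambda=0$ and omit every term involving $\mathbf c_t$ below.

**Lemma 3.** *The function $f$ is convex, (9) has a minimizer $P_*$, and (11) holds. Put $M_*=\mathcal M(P_*)$ and $K=P_*^{-1}-A_c^{\mathsf T}M_*^{-1}A_c$. Then $K\succeq0$, and there are $\lambda\ge0$ and $\Lambda\succeq0$ with*
$$\lambda I+\Lambda=\tfrac12K+A_c^{\mathsf T}\Lambda A_c,\qquad\Lambda(M_*-P_*)=0,\qquad\lambda(D-\operatorname{tr}P_*)=0.\tag{15}$$
*If $D\le D_{\max}$, we can take $\lambda>0$. If $D>D_{\max}$, then $M_*=P_*$ and $R_c=0$.*

*Proof.* *Representation.* Let $S=P\oplus I_r$. The rows of $(A_cA_c^{\mathsf T}+W)^{-1/2}[A_c\ \ W^{1/2}]$ and of $Z^{\mathsf T}$ together form an orthogonal matrix. Jacobi's identity for complementary minors therefore gives
$$\det\mathcal M(P)=\det(A_cA_c^{\mathsf T}+W)\,\det P\,\det(Z^{\mathsf T}S^{-1}Z).$$
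For $Q\succ0$, the condition $Q\preceq(Z^{\mathsf T}S^{-1}Z)^{-1}$ is equivalent to $ZQZ^{\mathsf T}\preceq S$. Thus $f(P)$ is the minimum over $Q$ of the objective in (11). In particular, $f$ is convex.

*Strict feasibility.* For small $\beta\in(0,1)$, the series $X=\sum_k\beta^kA_c^kW(A_c^k)^{\mathsf T}$ converges and is positive definite. Let $P_\circ=sX$ with $0<s\le\beta$. Since $X=\beta A_cXA_c^{\mathsf T}+W$,
$$\mathcal M(P_\circ)\succeq P_\circ/\beta\succ P_\circ.\tag{16}$$
Hence $P_\circ$ is strictly feasible when $s$ is small.

*Attainment.* Suppose $P$ is feasible and $f(P)\le k$. The eigenvalues of $P^{-1}\mathcal M(P)$ are at least $1$ and have product at most $e^{2k}$. So $P\succeq e^{-2k}\mathcal M(P)$. Iterating this $r$ times bounds $P$ below by a fixed positive definite matrix. The feasible sublevel sets are therefore compact, and $P_*$ exists.

*Multipliers.* We have $\nabla f(P_*)=-K/2$, so (15) are the Karush-Kuhn-Tucker conditions, which hold by strict feasibility. The matrix $V=M_*^{-1/2}A_cP_*^{1/2}$ satisfies $VV^{\mathsf T}\preceq I$. Hence
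$$K=P_*^{-1/2}(I-V^{\mathsf T}V)P_*^{-1/2}\succeq0.\tag{17}$$

On the feasible set $f\ge0$, with equality exactly when $\mathcal M(P)=P$. If $D>D_{\max}$, the fixed point $\sum_kA_c^kW(A_c^k)^{\mathsf T}$ is feasible. This proves the last assertion.

*Positivity of $\lambda$.* Suppose $D\le D_{\max}$ and $\lambda=0$. For $v\in\ker\Lambda$, (15) gives $Kv=0$ and $A_cv\in\ker\Lambda$. The equation $Kv=0$ reads $P_*^{-1}v=A_c^{\mathsf T}M_*^{-1}A_cv$. So $A_c$ is injective on $\ker\Lambda$ and maps it onto itself.

Since $\Lambda M_*=\Lambda P_*$, the subspaces $P_*^{-1}\ker\Lambda$ and $M_*^{-1}\ker\Lambda$ coincide. Call this subspace $\mathcal V$. Each $\omega\in\mathcal V$ equals $M_*^{-1}A_cv$ for some $v\in\ker\Lambda$. Then
$$A_c^{\mathsf T}\omega=P_*^{-1}v\in\mathcal V,\qquad W\omega=M_*\omega-A_cP_*A_c^{\mathsf T}\omega=0.$$
Controllability forces $\mathcal V=\{0\}$, so $\Lambda\succ0$ and $M_*=P_*$. Hence $A_c$ is stable and $D_{\max}=\operatorname{tr}P_*\le D$, which gives $\operatorname{tr}P_*=D$. For small $\varepsilon>0$, the pair $\big(\varepsilon,\ \Lambda-\varepsilon\sum_k(A_c^k)^{\mathsf T}A_c^k\big)$ is then another valid choice of $(\lambda,\Lambda)$. ∎

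We record two consequences. For the first, let
$$B(P)=f(P)-R_c+\tfrac12\langle K,P-P_*\rangle,\qquad\varphi(M)=\langle\Lambda,M\rangle-\tfrac12\log\det M.$$
Convexity gives $B\ge0$. For a schedule with $\operatorname{tr}P_t\le D$, all three terms of
$$\ell_t=B(P_t)+\lambda(D-\operatorname{tr}P_t)+\langle\Lambda,M_t-P_t\rangle\tag{18}$$
are nonnegative. By (15),
$$f(P_t)=R_c+B(P_t)+\lambda(D-\operatorname{tr}P_t)+\langle\Lambda,M_{t+1}-P_t\rangle.$$
Consequently,
$$\iota_t=R_c+\ell_t+\varphi(M_{t+1})-\varphi(M_t).\tag{19}$$
Also $\varphi(M_t)\ge-C$, because $M_t$ is bounded above.

For the second, fix $s$ in the definition of $P_\circ$ so small that $P_\circ\preceq M_0$ and $P_\circ\preceq P_*/2$. For $\delta\in[0,1]$, let
$$P(\delta)=(1-\delta)P_*+\delta P_\circ\preceq(1-\delta/2)P_*.$$
Since $\mathcal M$ is affine, $\mathcal M(P(\delta))-P(\delta)\succeq\delta(\mathcal M(P_\circ)-P_\circ)$. If $\delta'\ge\rho\delta$, then $P(\delta')-P(\delta)\preceq(1-\rho)\delta P_*$. By (16), for every $\rho<1$ close enough to $1$,
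$$\delta'\ge\rho\delta\quad\Longrightarrow\quad P(\delta')\preceq\mathcal M(P(\delta)).\tag{20}$$

## Appendix B: Reduction to the Noiseless Modes

For a sequence of $d\times d$ matrices $\Xi_t\succeq0$, write $\eta_t=\operatorname{tr}\big(F^t\Xi_t(F^t)^{\mathsf T}\big)$.

**Lemma 4.** *For every policy whose $I_n$ are all finite, there is a nonincreasing sequence $\Xi_t\succ0$ with $\eta_t\le D$ such that, for all $n$ within the horizon,*
$$I_n\ge(n+1)R_c+\lambda\sum_{t\le n}\eta_t-\tfrac12\log\det\Xi_n-C.\tag{21}$$

*Proof.* Pass to the Gaussian process of Lemma 1. Let $\mathbf z$ be the last $d$ coordinates of $T\mathbf u_0$. Put
$$\Xi_t=\operatorname{Cov}(\mathbf z|\mathbf y^t),\qquad P_t=\operatorname{Cov}(\mathbf c_t|\mathbf y^t,\mathbf u_0).$$
Then $\operatorname{Cov}(\mathbf c_{t+1}|\mathbf y^t,\mathbf u_0)=\mathcal M(P_t)$. The chain rule gives
$$\begin{aligned}I_n&\ge I(\mathbf z;\mathbf y^n)+\sum_{t\le n}I(\mathbf c_t;\mathbf y_t|\mathbf y^{t-1},\mathbf u_0)\\
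&=\tfrac12\log\det\operatorname{Cov}(\mathbf z)-\tfrac12\log\det\Xi_n+\sum_{t\le n}\iota_t.\end{aligned}\tag{22}$$
Finiteness of $I_n$ forces $\Xi_n\succ0$ and, by induction, $P_t\succ0$. So $(P_t)$ is a schedule.

The mean-squared error in $\mathbf c_t$ is at least $\operatorname{tr}P_t$. The error in $\mathbf u_t$ is at least $\eta_t$, because $\|T\|\le1$. Hence $\operatorname{tr}P_t+\eta_t\le D$, and so $\ell_t\ge\lambda\eta_t$. Substituting (19) into (22) proves (21). ∎

The matching upper bound needs uniform stability of the filter.

**Lemma 5.** *There are $C$ and $\rho<1$ with the following property. For every schedule with $P_\circ\preceq P_t\preceq P_*$, the matrices $L_t=P_tM_t^{-1}$ satisfy*
$$\|(L_tA_c)\cdots(L_{s+1}A_c)\|\le C\rho^{t-s}\qquad(s\le t).$$

*Proof.* Take $v_t\ne0$ and define $v_{k-1}=A_c^{\mathsf T}L_k^{\mathsf T}v_k$ backwards. The identity
$$P_k=L_kA_cP_{k-1}A_c^{\mathsf T}L_k^{\mathsf T}+L_kWL_k^{\mathsf T}+(P_k-P_kM_k^{-1}P_k)$$
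has three positive semidefinite terms on the right. Hence $v_{k-1}^{\mathsf T}P_{k-1}v_{k-1}\le v_k^{\mathsf T}P_kv_k$. Equality forces $L_k^{\mathsf T}v_k=v_k$ and $Wv_k=0$.

Equality for $k=t,\dots,t-r+1$ would give $W(A_c^{\mathsf T})^jv_t=0$ for $0\le j<r$, contradicting controllability. So the quadratic form decreases strictly over $r$ steps. The strings of $r+1$ matrices with $P_\circ\preceq P_k\preceq P_*$ and $P_k\preceq\mathcal M(P_{k-1})$ form a compact set, as do the unit vectors $v_t$. The decrease is therefore by a uniform factor, and the lemma follows. ∎

Fix $\rho<1$ so that (20), Lemma 5 and the bound $\|F_0^t\|_F^2\le C\rho^t$ all hold.

**Lemma 6.** *Let $\Xi_t\succ0$, $t\le N\le\infty$, be nonincreasing. Assume $\sum_t\eta_t\le1$ if $D\le D_{\max}$, and $\sup_t\eta_t\le1$ if $D>D_{\max}$. Then some policy of horizon $N$ satisfies*
$$I_n\le(n+1)R_c-\tfrac12\log\det\Xi_n+C\quad\text{for all }n\le N,\tag{23}$$
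*with $C$ independent of $N$ and $(\Xi_t)$.*

*Proof.* *Construction.* Put $\zeta_t=\sum_{s\le t}\rho^{t-s}(\rho^s+\eta_s)$. Then $\zeta_0\ge1$, $\zeta_{t+1}\ge\rho\zeta_t$ and $\zeta_t\le C$. If $D\le D_{\max}$, then also $\sum_t\zeta_t\le C$. Define
$$\delta_t=\begin{cases}\min\{1,\zeta_t\},&D\le D_{\max},\\\rho^t,&D>D_{\max}.\end{cases}$$
In both cases $\delta_0=1$, $\delta_{t+1}\ge\rho\delta_t$ and $\sum_t\delta_t\le C$. By (20), $P_t=P(\delta_t)$ is a schedule. Let $\mathbf p_t$ be its measurements (8).

The matrices $E_t$ and $L_t$ are uniformly bounded. If $D>D_{\max}$, then $M_*=P_*$, which gives $\|E_t\|^2\le C\rho^t$. So in both cases
$$\sum_t\|E_t\|^2\zeta_t\le C.\tag{24}$$

For a constant $\gamma\in(0,1]$ chosen below, let $\Omega_t=\gamma^{-1}(I\oplus\Xi_t^{-1})$ and $\Omega_{-1}=0$. Add the measurements
$$\mathbf q_t=(\Omega_t-\Omega_{t-1})^{1/2}T\mathbf u_0+\mathbf v'_t,$$
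where $\mathbf v'$ is a further independent standard white Gaussian noise. The error $\mathbf e_n=\mathbf u_0-\mathbb E(\mathbf u_0|\mathbf q^n)$ has $\operatorname{Cov}(T\mathbf e_n)\preceq\Omega_s^{-1}$ for $s\le n$. Hence $\mathbb E\|A_u^s\mathbf e_n\|^2\le C\gamma(\rho^s+\eta_s)$ for $s\le n$.

Let $\bar{\mathbf c}_t=\mathbb E(\mathbf c_t|\mathbf p^{t-1},\mathbf u_0)$ and $\hat{\mathbf c}_t=\mathbb E(\mathbf c_t|\mathbf p^t,\mathbf u_0)$. The Kalman recursions are
$$\hat{\mathbf c}_t=L_t\bar{\mathbf c}_t+P_tE_t\mathbf p_t,\qquad\bar{\mathbf c}_{t+1}=A_c\hat{\mathbf c}_t+A_{12}A_u^t\mathbf u_0.$$
As in [16], $\bar{\mathbf c}_t$ is $\Phi_t\mathbf u_0$ plus a linear function of $\mathbf p^{t-1}$. Here $\Phi_0\mathbf u_0=\mathbb E(\mathbf c_0|\mathbf u_0)$ and $\Phi_{t+1}=A_cL_t\Phi_t+A_{12}A_u^t$. Lemma 5 and the Cauchy-Schwarz inequality give $\|\Phi_tu\|^2\le C\sum_{s\le t}\rho^{t-s}\|A_u^su\|^2$ for every vector $u$. Therefore
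$$\mathbb E\|\Phi_t\mathbf e_n\|^2+\mathbb E\|A_u^t\mathbf e_n\|^2\le C\gamma\zeta_t\qquad(t\le n).\tag{25}$$

*Distortion.* Let $\mathbf y_t$ be $(\hat{\mathbf c}_t,A_u^t\mathbf u_0)$ with the argument $\mathbf u_0$ replaced by $\mathbb E(\mathbf u_0|\mathbf q^t)$. It is a function of $(\mathbf p^t,\mathbf q^t)$, and hence causal. Its error is
$$\mathbf x_t-\mathbf y_t=(\mathbf c_t-\hat{\mathbf c}_t+L_t\Phi_t\mathbf e_t,\ A_u^t\mathbf e_t).$$
The vector $\mathbf c_t-\hat{\mathbf c}_t$ is independent of $\mathbf e_t$. By (25), the distortion is at most $\operatorname{tr}P_t+C\gamma\zeta_t$, with $C$ independent of $\gamma$.

If $D\le D_{\max}$, then $\operatorname{tr}P_t\le(1-\delta_t/2)D$ and $\zeta_t\le C\delta_t$. If $D>D_{\max}$, then $\operatorname{tr}P_t\le D_{\max}$ and $\zeta_t\le C$. In either case (2) holds for a small $\gamma$ that depends only on the source and $D$.

*Information.* Data processing and the chain rule give
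$$I_n\le I(\mathbf u_0;\mathbf q^n)+I(\mathbf u_0;\mathbf p^n|\mathbf q^n)+I(\mathbf c^n;\mathbf p^n|\mathbf u_0).$$

The first term equals $\frac12\log\det(I+\operatorname{Cov}(T\mathbf u_0)\Omega_n)$. Since $\eta_0\le1$, we have $\Omega_n\succeq I$. So this term is at most $-\frac12\log\det\Xi_n+C$.

For the second term, an invertible triangular linear map sends $\mathbf p^n$ to the sequence $E_t\Phi_t\mathbf u_0+\boldsymbol\nu_t$, where $\boldsymbol\nu_t=\mathbf p_t-E_t\bar{\mathbf c}_t$. These innovations are independent of one another and of $(\mathbf u_0,\mathbf q^n)$, with covariances at least $I$. Using $\log\det(I+X)\le\operatorname{tr}X$, then (25) and (24),
$$I(\mathbf u_0;\mathbf p^n|\mathbf q^n)\le\tfrac12\sum_{t\le n}\mathbb E\|E_t\Phi_t\mathbf e_n\|^2\le C.$$

By Lemma 2, the third term equals $\sum_{t\le n}f(P_t)+\frac12\log(\det M_0/\det M_{n+1})$. Convexity gives $f(P_t)\le R_c+\delta_tf(P_\circ)$, and $M_{n+1}\succeq P_\circ$. So this term is at most $(n+1)R_c+C$. ∎

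## Appendix C: Proofs of Theorems 1 and 2

If $d=0$, then (10) and Theorem 2(a) follow directly from Lemmas 4 and 6. Assume $d\ge1$, and define
$$G_n=\sum_{t=0}^n(F^t)^{\mathsf T}F^t,\qquad H_n=(F^n)^{\mathsf T}F^n+\frac1{n+1}\sum_{n/2\le t\le n}(F^t)^{\mathsf T}F^t,$$
$$h_n=n\log|\det F|+\alpha\log(n+1).$$

**Lemma 7.** *We have*
$$\tfrac12\log\det H_n=h_n+O(1),\qquad\tfrac12\log\det G_n=h_n+\tfrac{d_1}2\log(n+1)+O(1).$$
*There is a nondecreasing sequence of real symmetric matrices $U_n\asymp H_n$.*

*Proof.* Write $F=S^{-1}\tilde FS$ with $\tilde F$ complex and block diagonal. Then $(F^t)^{\mathsf T}F^t\asymp S^*(\tilde F^t)^*\tilde F^tS$ uniformly in $t$. So it suffices to treat one Jordan block, in any convenient basis, with conjugate transposes. The matrix $U_n$ is obtained by assembling the blocks, applying the congruence by $S$, and taking the real part. The last step preserves quadratic forms on real vectors.

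Consider a block with eigenvalue of modulus greater than one. Then $\sum_k\|F^{-k}\|^2<\infty$, so $G_n\asymp H_n\asymp(F^n)^*F^n$. Take $U_n=G_n$.

A block of size $m$ with eigenvalue $\mu$, $|\mu|=1$, is similar to $\mu(I+\mathsf N)$, where $\mathsf N$ is the upper shift. Let $\Delta_n=\operatorname{diag}(1,n+1,\dots,(n+1)^{m-1})$. For $i\le j$, the $(i,j)$ entry of $(I+\mathsf N)^t\Delta_n^{-1}$ is $\binom t{j-i}(n+1)^{1-j}$. Uniformly in $t\le n$, its first row has entries
$$\frac{(t/(n+1))^{j-1}}{(j-1)!}+O(1/n),$$
and its other entries are $O(1/n)$.

By Riemann sums, $\Delta_n^{-1}G_n\Delta_n^{-1}/(n+1)$ tends to the Gram matrix of the monomials $s^{j-1}/(j-1)!$ on $[0,1]$. Similarly, $\Delta_n^{-1}H_n\Delta_n^{-1}$ tends to their Gram matrix on $[\frac12,1]$ plus a positive semidefinite matrix. Both limits, and all terms of both sequences, are positive definite. Hence $H_n\asymp\Delta_n^2$ and $G_n\asymp(n+1)\Delta_n^2$. Take $U_n=\Delta_n^2$, whose determinant is $(n+1)^{m(m-1)}$. ∎

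*Proof of (10) for $D\le D_{\max}$.* In Lemma 4, monotonicity gives $\sum_{t\le n}\eta_t\ge\operatorname{tr}(G_n\Xi_n)$. Since $\lambda>0$, the function $\lambda s-\frac12\log s$ is bounded below on $(0,\infty)$. Applying this to the eigenvalues of $G_n\Xi_n$ in (21) gives
$$J_n\ge(n+1)R_c+\tfrac12\log\det G_n-C.$$
Lemma 6, with $\Xi_t=G_n^{-1}/d$ for all $t\le n$, gives the reverse inequality up to a constant. Now apply Lemma 7.

*A bound for all $D$.* For the sequence in Lemma 4, put
$$\bar\eta_n=\eta_n+\frac1{n+1}\sum_{n/2\le t\le n}\eta_t,\qquad S_n=\sum_{t\le n}\eta_t.$$
Monotonicity gives $\operatorname{tr}(H_n\Xi_n)\le\bar\eta_n$, so $\det(H_n\Xi_n)\le(\bar\eta_n/d)^d$. By (21) and Lemma 7,
$$I_n\ge(n+1)R_c+h_n+\lambda S_n-\tfrac d2\log\bar\eta_n-C.\tag{26}$$

*Proof of (10) and Theorem 2(a) for $D>D_{\max}$.* Since $\bar\eta_n\le2D$, (26) gives the lower bound. For the upper bound take $\Xi_t=\varepsilon U_t^{-1}$. Then $\eta_t\le\varepsilon\operatorname{tr}(H_tU_t^{-1})\le1$ for small $\varepsilon$. Lemma 6 with $N=\infty$ gives one policy with $I_n\le(n+1)R_c+h_n+C$ for all $n$.

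*Proof of Theorem 2(b).* Suppose (13) holds. The sequence $\Xi_t=\varepsilon e^{-2g_t/d}U_t^{-1}$ is nonincreasing, and $\sum_t\eta_t\le1$ for small $\varepsilon$. Lemmas 6 and 7 then give (12).

Conversely, suppose (12) holds, and let $\xi=2\lambda/d>0$. By (26), $e^{-2g_n/d}=O(\bar\eta_ne^{-\xi S_n})$. Since $S_n$ is nondecreasing,
$$\sum_n\bar\eta_ne^{-\xi S_n}\le\sum_t\eta_te^{-\xi S_t}\Big(1+\sum_{n=t}^{2t}\frac1{n+1}\Big)\le2\int_0^\infty e^{-\xi s}\,ds<\infty.$$
This proves (13).

*The limits.* Equation (10) gives $R^{\rm SRD}(D)=R_*\le\widehat R^{\rm SRD}(D)$. Theorem 2, with $g_n=d\log(n+1)$ in case (b), supplies a policy with $I_n/(n+1)\to R_*$. So $\widehat R^{\rm SRD}(D)=R_*$. ∎

## Appendix D: Proof of Theorem 3

Here $A_c=A$ and $R_*=R_c$. Put $b_n=J_n-(n+1)R_c$, which is bounded by Theorem 1. We must show $b_n=b+O(1/n)$.

If $D>D_{\max}$, then $R_c=0$ and $\mathbb E\|\mathbf x_t\|^2\to D_{\max}$. So $\mathbf y_t=0$ satisfies (2) for all large $t$, and $J_n$ is eventually constant. From now on assume $D\le D_{\max}$, so that $\lambda>0$.

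By (22) and Lemma 2, $J_n$ is the infimum of $\sum_{t\le n}\iota_t$ over schedules with $\operatorname{tr}P_t\le D$. A cost of at most $k$ forces $P_t\succeq e^{-2k}M_t$ for each $t$. By induction on $t$ the sublevel sets are compact, so the infimum is attained. Fix $n$ and an optimal schedule. By (19), $\sum_{t\le n}\ell_t\le C$. Put
$$X_t=P_t-P_*,\qquad\Gamma=\lambda I+\Lambda,\qquad a_t=\|\Gamma^{1/2}X_t\Gamma^{1/2}\|_F.$$
The $a_t$ are bounded, and $\|X_t\|_F\le a_t/\lambda$. All constants below are independent of $n$.

**Step 1: $\|KX_t\|_F^2\le C\ell_t$.** Let $Y=P_*^{-1/2}X_tP_*^{-1/2}$ and $\psi(y)=y-\log(1+y)$, and let $V$ be the contraction in (17). The definition of $B$ gives
$$2B(P_t)=\operatorname{tr}\psi(Y)-\operatorname{tr}\psi(VYV^{\mathsf T}).$$
We use Ostrowski's theorem [20, Section 4.5]. It states that if a symmetric $Y$ has ordered eigenvalues $y_i$ and $V$ is square with $\|V\|\le1$, then $VYV^{\mathsf T}$ has ordered eigenvalues $\vartheta_iy_i$ with $\vartheta_i\in[0,1]$.

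Since $0<1+sy_i\le C$ for $s\in[0,1]$,
$$\psi(y_i)-\psi(\vartheta_iy_i)=\int_{\vartheta_i}^1\frac{sy_i^2}{1+sy_i}\,ds\ge\frac{(1-\vartheta_i^2)y_i^2}{2C}.$$
Summing over $i$ gives
$$CB(P_t)\ge\|Y\|_F^2-\|VYV^{\mathsf T}\|_F^2\ge\operatorname{tr}\big(Y(I-V^{\mathsf T}V)Y\big)\ge\|(I-V^{\mathsf T}V)Y\|_F^2.$$
By (17), the last matrix is $P_*^{1/2}KX_tP_*^{-1/2}$. Since $B(P_t)\le\ell_t$, the claim follows.

**Step 2: a backward contraction.** Let $\sigma=\|\Lambda\|/(\lambda+\|\Lambda\|)<1$. We show that for $t<n$,
$$a_t^2\le\sigma a_{t+1}^2+C(\ell_t+\ell_{t+1}).\tag{27}$$
Substitute $\Gamma=\frac12K+A^{\mathsf T}\Lambda A$ into $a_t^2=\operatorname{tr}(\Gamma X_t\Gamma X_t)$. By Step 1,
$$a_t^2\le\|\Lambda^{1/2}AX_tA^{\mathsf T}\Lambda^{1/2}\|_F^2+C\sqrt{\ell_t}\,a_t.$$
We have $AX_tA^{\mathsf T}=X_{t+1}+(M_{t+1}-P_{t+1})-(M_*-P_*)$. Multiply this on both sides by $\Lambda^{1/2}$.

- The first term then has Frobenius norm at most $\sigma a_{t+1}$, since $\|\Lambda^{1/2}\Gamma^{-1/2}\|^2=\sigma$.
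- The second is positive semidefinite with trace at most $\ell_{t+1}$, by (18).
- The third vanishes, by (15).

Thus $a_t^2\le(\sigma a_{t+1}+\ell_{t+1})^2+C\sqrt{\ell_t}\,a_t$, which implies $a_t\le\sigma a_{t+1}+\ell_{t+1}+C\sqrt{\ell_t}$. Now (27) follows from $(\sigma x+y)^2\le\sigma x^2+y^2/(1-\sigma)$ and $\ell_{t+1}\le C$.

**Step 3: changing the horizon.** We show that for $0\le s<s'\le n$ and every integer $m>n-(s'-s)$,
$$b_m\le b_n-\sum_{t=s+1}^{s'}\ell_t+C(a_s+a_{s'}).\tag{28}$$
Let $\delta=2\|P_*^{-1}\|(a_s+a_{s'})/\lambda$. If $\delta>1$, then (28) holds because $b_m$, $b_n$ and $\sum_t\ell_t$ are bounded. So assume $\delta\le1$. Then $P(\delta)\preceq P_s$ and $P(\delta)\preceq P_{s'}$.

Put $k=m-n+s'-s\ge1$, and build a schedule of horizon $m$ from three pieces.

1. Keep $P_0,\dots,P_s$.
2. Insert $P(\delta_1),\dots,P(\delta_k)$, where $\delta_j=\rho^{j-1}\delta$ for $j<k$ and $\delta_k=\delta$. This is allowed by (20) and $P(\delta)\preceq P_s$.
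3. Continue with the original sensors $E_{s'+1},\dots,E_n$. That is, apply the maps $P\mapsto(\mathcal M(P)^{-1}+E_t^2)^{-1}$.

These maps, and the stage costs $\frac12\log\det(I+E_t\mathcal M(P)E_t)$, are increasing in $P$. Since $P(\delta)\preceq P_{s'}$, the third piece satisfies the trace constraints and costs no more than the original tail.

The functions $\log\det P$, $\log\det\mathcal M(P)$ and $\varphi(\mathcal M(P))$ are Lipschitz on $\{P\succeq P_\circ,\ \operatorname{tr}P\le D\}$. Also $\sum_j\delta_j\le C\delta$, whatever the value of $k$. So the second piece costs at most $kR_c+C\delta$. By (19), the removed stages cost at least $(s'-s)R_c+\sum_{t=s+1}^{s'}\ell_t-C\delta$. This proves (28).

**Step 4: conclusion.** Taking $m=n$ in (28) gives $\sum_{t=s+1}^{s'}\ell_t\le C(a_s+a_{s'})$. Sum (27) over $s<t<s'$ and use the boundedness of the $a_t$. This yields
$$\sum_{t=s}^{s'}a_t^2\le C(a_s+a_{s'}).$$
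Let $\Theta_k=\sum_{t=k}^{n-k}a_t^2$. For $k<n/2$, the last inequality gives
$$\Theta_k^2\le C(a_k^2+a_{n-k}^2)=C(\Theta_k-\Theta_{k+1}).$$
Hence $1/\Theta_{k+1}\ge1/\Theta_k+1/C$ whenever $\Theta_{k+1}>0$. It follows that $\Theta_k\le C/k$ for $1\le k\le n/2$.

For $n\ge16$, apply this with $k=\lceil n/8\rceil$. By averaging, some integer $s\in[n/8,n/4]$ has $a_s^2+a_{n-s}^2\le C/n^2$. Then (28) with $s'=n-s$ gives
$$b_m\le b_n+C/n\qquad\text{for all }m>n/2.$$
Exchanging the roles of $m$ and $n$ shows that $|b_m-b_n|\le C/n$ for $16\le n\le m<2n$. Chaining this along $n_0=n$, $n_{j+1}=\lceil3n_j/2\rceil$ gives $|b_m-b_n|\le C/n$ for all $m\ge n$. Hence $b_n$ converges to a limit $b$, and $|b_n-b|\le C/n$. Dividing by $n+1$ gives (14). ∎
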